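# A Team-by-Team (2+o(1))-approximation Algorithm for the Metric Traveling Tournament Problem with k = o(n)

Claude

*Autonomous unpublished manuscript*

## Abstract

The Traveling Tournament Problem (TTP-$k$) asks for a double round-robin schedule of $n$ teams, with at most $k$ consecutive home or away games, that keeps travel short. Known approximation algorithms control only the total distance, and the circle method can make one team travel $\Omega(k)$ times farther than it needs to. For metric distances, we give a polynomial-time algorithm in which *every* team travels at most $2+O((k/n)^{1/4})$ times the length of its own optimal itinerary, and at most 12 times that length for all $k\ge2$ and even $n\ge4$. Thus one schedule approximates the total distance, the maximum distance and every other monotone norm simultaneously. Replacing 2 by a smaller constant would improve the best known ratio for unit-demand capacitated vehicle routing. For fixed $k\geq3$ and Euclidean distances in fixed dimension, we also obtain an approximation scheme for every monotone symmetric norm.

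## 1 Introduction

The traveling tournament problem was introduced by Easton, Nemhauser and Trick [1]; see [2] for a survey. An even number $n\ge4$ of teams play on $2(n-1)$ days. Each team has one game per day and visits every other team exactly once. A feasible schedule obeys the following rules.

**Traveling Tournament Problem (TTP-$k$)**

- *No-repeat*: the two games between a pair of teams are not on consecutive days.
- *Direct-traveling*: each team starts and ends at home, and goes straight from one venue to the next.
- *Bounded-by-$k$*: no team has more than $k$ home games, or more than $k$ away games, in a row.

Throughout, $2\le k<n$, and the distances $d$ are symmetric and satisfy the triangle inequality.

The usual objective is the total distance. The ratio $1+O(1/n)$ is known for $k=2$ [3], and the ratios $139/87+\varepsilon$ and $17/10+\varepsilon$ for $k=3$ and $k=4$ [4]. The problem is APX-hard for $k\ge3$ [5]. Yamaguchi et al. [6] obtained $(5k-7)/(2k)+O(k/n)$ for $k>5$, and Imahori et al. [7] obtained $2.75$ for $k=n-1$. Building on Westphal and Noparlik [8], Zhao and Xiao [9] gave a 5-approximation for all $k$ and $n$. They recently found a 2-approximation for splittable, and hence unit-demand, capacitated vehicle routing [10]. Using its tour in the construction of [9] gives the ratio $2+O(k/n)$ for the total distance.

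These results say nothing about an individual team. Let $\mathrm{OPT}_v$ be the length of a shortest itinerary in which team $v$ visits all other teams in trips of at most $k$ games. This is what $v$ would travel if no other team mattered. In the circle method of [9], one fixed team meets teams from opposite points of a tour on consecutive days. Place $n/2$ teams at each of two points at distance 1, and take an optimal tour. The fixed team then travels $\Omega(n)$, although $\mathrm{OPT}_v=2\lceil n/(2k)\rceil$ for all $v$.

Fair distribution of travel has been studied through cooperative games [11]. However, we know of no guarantee for every team, or for the maximum distance, better than the factor $k$ that any feasible schedule achieves. Write $\mathrm{cost}_v$ for the distance traveled by $v$.

**Theorem 1.** *There is a deterministic polynomial-time algorithm that, given a metric instance of TTP-$k$ with $k\ge2$ as part of the input, outputs a feasible schedule with*
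$$\mathrm{cost}_v\le\min\{12,\;2+O((k/n)^{1/4})\}\cdot\mathrm{OPT}_v\qquad\text{for every team }v.$$

Every feasible schedule has $\mathrm{cost}_v\ge\mathrm{OPT}_v$. So the same ratio holds for all monotone norms of the travel vector at once. For the total distance alone, the ratio 5 of [9] remains better when $k$ is close to $n$.

The constant 2 cannot be lowered without progress on vehicle routing. Given a unit-demand instance with capacity $k$, put one team at each customer and many teams at the depot. For a depot team $v$, the routing optimum is $\mathrm{OPT}_v$, and the itinerary of $v$ is a routing solution.

**Theorem 2.** *Fix $k\ge3$, a dimension $D$ and $\varepsilon>0$. For teams in Euclidean space $\mathbb R^D$ and all sufficiently large $n$, one can compute in polynomial time a feasible schedule with $\|(\mathrm{cost}_v)_v\|\le(1+\varepsilon)\|(\mathrm{OPT}_v)_v\|$ for every monotone symmetric norm.*

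Small instances can be solved by enumeration, so this gives a PTAS for the maximum distance. It also gives one for the total distance, whose existence was left open in [5].

Both theorems come from one construction, which turns a partition of the teams into paths into a schedule where every team travels almost exactly along those paths. There are three difficulties. The schedule can have no exceptional team. One partition must be good for all $n$ home venues. Finally, a single extra trip to a remote team may cost as much as $\mathrm{OPT}_v$, so errors that vanish on average cannot be ignored.

Section 2 describes the algorithm and proves feasibility. Section 3 gives the bounds and proves the two theorems. Section 4 concludes.

## 2 The Algorithm

Let $V$ be the set of teams, and put
$$m=n/2,\qquad \lambda=n/k,\qquad w=\lfloor k/3\rfloor,\qquad s(v)=\sum_u d(v,u),\qquad R_v=2s(v)/k.$$
A trip is at least twice as long as the distance to its farthest team. Hence
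$$R_v\le\mathrm{OPT}_v\qquad\text{and}\qquad 2d(v,u)\le\mathrm{OPT}_v\ \text{ for all }u.\tag{1}$$

For a partition $\mathcal P$ of $V$ into paths, the cost for $v$ of making one trip per path is
$$c_v(\mathcal P)=\sum_{P\in\mathcal P}\big(d(v,\mathrm{first}(P))+d(P)+d(\mathrm{last}(P),v)\big).$$
Deleting an edge $uu'$ from a path raises this cost by
$$\delta_v(uu')=d(v,u)+d(v,u')-d(u,u')\in[0,\,2d(v,u)].$$
We call $\mathcal P$ a *$b$-partition* if all paths have at most $b$ teams and at most $\lambda^{2/3}$ of them have fewer. The constants in $O(\cdot)$ are absolute unless stated otherwise.

### 2.1 The Algorithm Framework

The main case is $k\ge3$ and $\lambda\ge\lambda_0$, where $\lambda_0$ is a large absolute constant. We assume this until Section 3.3, which treats the other cases. The algorithm has three steps.

**Step 1.** Compute a Hamiltonian cycle $T$ with $d(T)\le2\,\mathrm{OPT}_v-R_v$ for all $v$ (Lemma 5).

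**Step 2.** Put $b=k-1$, and cut $T$ into a $b$-partition $\mathcal P$ that is cheap for all teams (Lemma 6).

**Step 3.** Output the schedule CONS$(\mathcal P)$ described next.

We describe CONS for $b\in\{k-1,k\}$, since Theorem 2 uses $b=k$.

### 2.2 The Construction Algorithm

#### 2.2.1 The framework of the construction

We use the classical one-factorization of a complete graph built from two halves (see [12]). Arrange the teams in two *rings* $A=(A_0,\dots,A_{m-1})$ and $B=(B_0,\dots,B_{m-1})$, with indices modulo $m$. Fix an integer $\mu$, and call $\bar p=\mu-p$ the *mirror position* of $p$.

- On the *inner day* $I_t$, for $t\in\mathbb Z_m$, team $A_p$ plays $A_{\bar p+t}$ and team $B_p$ plays $B_{\bar p-t}$. This rule assigns $A_p$ to itself exactly when it assigns $B_{\bar p}$ to itself. In that case these two teams, called *partners*, play each other.
- On the *cross day* $C_t$, for $1\le t<m$, team $A_p$ plays $B_{\bar p+t}$. Equivalently, $B_p$ plays $A_{\bar p+t}$.

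These $n-1$ days form a single round-robin. Our schedule consists of two *seasons*:
$$I_0\cdots I_{m-1}\;\;C_1\cdots C_{m-1}\qquad\Big|\qquad C_1\cdots C_{m-1}\;\;I_1\cdots I_m .$$
The two seasons use different arrangements of the teams in the rings.

Each of the four parts is a *lap*. In a lap, the opponents of a team run once around a ring, beginning and ending at or next to its mirror position. They run backwards in the inner laps of $B$, and forwards otherwise. In an inner lap, the partner takes the place of the team itself. In a cross lap, the mirror position is omitted.

The venues are given by a function $\sigma$ with $\sigma(v,u)=-\sigma(u,v)\in\{+1,-1\}$. If $\sigma(v,u)=+1$, then $v$ visits $u$ in the first season and hosts $u$ in the second. Every such $\sigma$ gives a double round-robin.

#### 2.2.2 The details of the construction

Let $o$ minimize $c_o(\mathcal P)$. The *height* of a path is the largest distance from $o$ to one of its teams. Let $q$ be the least odd integer with $q\ge\lambda^{1/3}$, and put
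$$L=qb+6,\qquad r=\lfloor n/(4L)\rfloor-1=\Theta(\lambda^{2/3}).$$

**Blocks and groups.** There are at least $n/b\ge4rq$ paths. Keep the $4rq$ highest, and concatenate the others into a *reserve* list. Extend each kept path to exactly $b$ teams by appending a consecutive piece of the reserve. The results are the *blocks*. The blocks of the $r$ highest paths are *protected*.

Form $4r$ *regular groups* $G_{j,i}$, for $1\le j\le4$ and $i\in\mathbb Z_r$. Each is a list of $L$ teams: three reserve teams, then $q$ blocks, then three reserve teams. Put one protected block in each $G_{1,i}$.

The number of remaining teams is even and lies between $4L$ and $8L$. Cut the rest of the reserve into four further groups $Z_1,\dots,Z_4$, called *tails*, with $|Z_1|=|Z_3|$, $|Z_2|=|Z_4|$ and all sizes in $[L,2L]$. The *offset* of a team is its index in its group, starting from 0.

**The rings.** In the first season,
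$$A=G_{1,1}\cdots G_{1,r}\;Z_1\;G_{2,r}\cdots G_{2,1}\;Z_2,\qquad B=G_{3,1}\cdots G_{3,r}\;Z_3\;G_{4,r}\cdots G_{4,1}\;Z_4 .$$
In the second season, $G_{j,i+j}$ takes the place of $G_{j,i}$. Moreover, $Z_1$ changes places with $Z_3$, and $Z_2$ with $Z_4$. The order inside a group never changes.

Take $\mu=2rL+|Z_1|-1$. The mirror map then exchanges the places of $G_{1,i}$ and $G_{2,i}$, preserves the place of each tail, and reverses offsets.

A *quadruple* of a season consists of the four groups $(G_1,G_2,G_3,G_4)$ in the places of $G_{1,i},\dots,G_{4,i}$. In the inner lap, $G_1$ mirrors $G_2$ and $G_3$ mirrors $G_4$. In the cross lap, $G_1$ mirrors $G_4$ and $G_2$ mirrors $G_3$. As $r\ge4$, no two groups share a quadruple in both seasons.

**The colorings.** A *coloring* cuts a group into *intervals* and colors them $+1,-1,+1,\dots$ in turn. Each group gets two colorings: $\chi$ for games against other groups, and $\psi$ for its internal games.

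- On a regular group, the intervals of $\chi$ have sizes $1,2,b,\dots,b,2,1$. Since $q$ is odd, $\chi$ is unchanged by reversing offsets.
- On a regular group, $\psi$ has $O(q)$ intervals of size at most $w$, and the first three and last three are singletons. There is one exception: if $b=k-1$, a protected block forms one interval, and the two intervals next to it are singletons.
- On a tail, $\chi=\psi$ has $O(q)$ intervals of size at most $w$, and the first and last are singletons. Tails $Z_1$ and $Z_3$ are colored alike, as are $Z_2$ and $Z_4$.

**Rule 1.** If $v$ and $u$ are in the same group, then $\sigma(v,u)=\psi(v)\psi(u)$ when $u$ comes after $v$, and $\sigma(v,u)=-\psi(v)\psi(u)$ otherwise.

**Rule 2.** If $v\in G$ and $u\in H\ne G$, then $\sigma(v,u)=\omega(G,H)\chi(v)\chi(u)$, where the signs $\omega(G,H)=-\omega(H,G)$ are chosen as follows.

- For each quadruple, the four signs $\omega(G_1,G_2)$, $\omega(G_1,G_4)$, $\omega(G_3,G_2)$, $\omega(G_4,G_3)$ are $+1$ if it belongs to the first season, and $-1$ if it belongs to the second.
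- We set $\omega(Z_1,Z_3)=\omega(Z_2,Z_4)=+1$. The remaining signs are arbitrary.

Venues are reversed in the second season, so all quadruples behave alike in their own seasons. In particular:

$(*)$ *In each season, every team of a group $G_{1,i}$ visits both teams at its mirror position.*

#### 2.2.3 The feasibility of the construction

We write the games of a team as a word, with $+$ for away and $-$ for home. A *run* is a maximal constant subword. The *own word* of $v$ lists $\sigma(v,u)$ along the group of $v$, with the letter of the partner game in the place of $v$.

**Lemma 3.** *Whatever the letter of the partner game is, its run in the own word lies within two consecutive intervals of $\psi$. Every other run lies within one interval.*

*Proof.* The letter changes at every interval boundary not adjacent to $v$, which gives the second claim. Let $J$ be the interval of $v$. The letters are $+$ on the preceding interval, $-$ on the part of $J$ before $v$, $+$ on the part of $J$ after $v$, and $-$ on the following interval. So a run of $+$ through $v$ stays within $J$ and the preceding interval. A run of $-$ through $v$ stays within $J$ and the following one. ∎

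**Theorem 4.** *The schedule CONS$(\mathcal P)$ is feasible.*

*Proof.* Fix a team $v$ in a group $G$. Its mirror position has the same offset $e$ in all four laps, in a group of size $|G|$.

A repeat can occur only between the seasons. The last opponent of $v$ in the first season has offset $e-1$, or is the last team of a group if $e=0$. The next opponent has offset $e+1$, or is the first team of a group if $e=|G|-1$. These are different teams.

We turn to the runs. Each lap begins and ends with a possibly empty *piece* in the mirror group, and passes all other groups of the ring completely. A completely passed group other than $G$ contributes an *ordinary word*. Its runs have length at most $k$, and it begins and ends with runs of length 1.

The last piece of a lap and the first piece of the next lap form a *junction*. There are two kinds.

- A junction is *straight* if both laps run forwards. It covers the offsets $0,\dots,e-1$ and then $e+1,\dots,|G|-1$.
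- Otherwise it is *folded*. Its two pieces cover the same offsets in opposite orders.

Apart from ordinary words, the word of $v$ consists of three junctions, an initial piece and a final piece. If $G$ is regular, it also contains one own word per season, possibly reversed or negated. Any two of these parts are separated by an ordinary word; for an own word, the tails provide the separation. A run gains at most one letter from each adjacent ordinary word.

**Case 1: $G$ is regular.** By Lemma 3, the runs of an own word have length at most $k$, and its first and last runs have length at most 2. The initial and final pieces have runs of length at most $k$, and meet their neighbors in a run of length 1.

By the signs in Rule 2, a straight junction is the word $\pm\chi$ with one letter deleted. Since $\chi$ has no interior singleton, no two runs merge, and the first and last runs have length at most 2.

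By the same signs, the second piece of a folded junction is the first piece reversed and negated. So the junction is either empty, or changes letter in the middle and has outer runs of length 1.

Hence every run has length at most $\max\{k,3\}=k$.

**Case 2: $G$ is a tail.** The pieces of inner laps are parts of the own word, with runs of length at most $2w$. The pieces of cross laps have runs of length at most $w$. Thus the initial and final pieces give runs of length at most $2w+1\le k$.

A piece of a junction with at least two letters is not constant. Indeed, its two outermost letters differ unless $v$ occupies one of these two places. In that case $e$ is within 1 of the opposite end of the tail, and the piece has at least $|G|-2>2w$ letters. Each junction contains a piece of a cross lap, and there are three possibilities.

- Both pieces have at least two letters. The middle run has length at most $3w\le k$, and the outer runs at most $2w+1$.
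- Exactly one piece has at most one letter. Then $e$ is within 1 of one end of the tail, and $v$ is within 1 of the other end. So the innermost run of the long piece does not contain the partner game. It extends to a run of length at most $w+2\le k$.
- Both pieces have at most one letter. Then the junction is folded, and there is nothing to prove if it is empty. In the first season, $v\in Z_3\cup Z_4$ meets the last team of its own tail and then the last team of the tail in the same place in $A$. In the second season, $v\in Z_1\cup Z_2$ meets the first teams of these two tails. In both cases Rules 1 and 2 give opposite letters, so the runs have length at most 2. ∎

## 3 Analyzing the Approximation Quality

### 3.1 Some Bounds

The first bound is due to Zhao and Xiao. For completeness, the appendix gives a proof by their matroid-parity approach.

**Lemma 5 ([10]).** *For each team $v$, one can compute in polynomial time a Hamiltonian cycle of length at most $2\,\mathrm{OPT}_v-R_v$.*

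The shortest of these $n$ cycles satisfies the bound for every $v$, and we take it as $T$.

Iterated tour partitioning [13, 14] cuts $T$ into paths whose cost for one given depot $v$ is at most
$$H_v=(1-1/b)\,d(T)+2s(v)/b .$$
We show that one partition nearly achieves this for all depots.

**Lemma 6.** *One can compute in polynomial time a $b$-partition $\mathcal P$ with $c_v(\mathcal P)\le(1+O(\lambda^{-1/4}))H_v$ for every $v$.*

*Proof.* We may assume that $d(T)>0$. Put $\eta=\lambda^{-1/4}$ and $J=\lfloor\lambda^{2/3}/2\rfloor$, and let $z$ minimize $s(z)$. For every team $v$ and edge $f$,
$$H_z\le H_v,\qquad d(z,v)\le\frac{s(z)+s(v)}n\le\frac{H_v}\lambda,\qquad|\delta_v(f)-\delta_z(f)|\le2d(z,v).\tag{2}$$

Divide the edges of $T$ into $J$ consecutive *stretches* whose sizes differ by at most one. By averaging over rotations, we can choose the division so that the first edges of the stretches have total $\delta_z$-value at most $2Js(z)/n$. By (2), their total $\delta_v$-value is $O(J/\lambda)H_v=O(\eta)H_v$ for every $v$.

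In each stretch, independently, choose a uniform residue modulo $b$ and select all edges whose index has that residue. Delete the selected edges and the first edges of the stretches. At most two paths per stretch have fewer than $b$ teams, so we get a $b$-partition $\mathcal P$. It satisfies $c_v(\mathcal P)\le X_v+O(\eta)H_v$, where
$$X_v=d(T)+\sum_{f\text{ selected}}\delta_v(f).$$
Since $\sum_{f\in T}\delta_v(f)=2s(v)-d(T)$, we have $\mathbb E X_v=H_v$.

The variable $X_v$ need not be concentrated, but $X_v-X_z$ is. By (2), it is a sum of $J$ independent terms, each of absolute value $O(\lambda/J)\cdot d(z,v)=O(H_v/J)$. Hoeffding's inequality gives
$$\Pr[X_v-X_z>H_v-H_z+\eta H_v]\le e^{-\Omega(\eta^2J)}=e^{-\Omega(\lambda^{1/6})}.$$
By Markov's inequality, $X_z\le(1+\eta)H_z$ with probability at least $\eta/2$.

Walking along $T$, choose a set $W$ of $O(\lambda/\eta)$ teams such that every team is within distance $\eta\,d(T)/\lambda$ of $W$. As $\lambda\ge\lambda_0$, a union bound shows that with probability at least $\eta/4$ we have $X_v\le(1+2\eta)H_v$ for all $v\in W$. Replacing $v$ by $v'$ changes $X_v$ and $H_v$ by $O(\lambda)d(v,v')$. Since $d(T)\le2H_v$, we get $X_v\le(1+O(\eta))H_v$ for all teams.

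Finally, the method of conditional expectations makes the choice deterministic. Its estimator is $X_z/((1+\eta)H_z)$ plus the $|W|$ exponential terms from the proof of Hoeffding's inequality, each of which factors over the stretches. ∎

Given a schedule, call an edge $uu'$ of $\mathcal P$ *broken for $v$* if $v\notin\{u,u'\}$ and $v$ does not visit $u$ and $u'$ on consecutive days.

**Lemma 7.** *For every schedule and every partition $\mathcal P$ into paths, $\mathrm{cost}_v\le c_v(\mathcal P)+\sum_{f\text{ broken for }v}\delta_v(f)$.*

*Proof.* Delete the broken edges and the edges at $v$; the latter have $\delta_v=0$. Team $v$ traverses each remaining path of other teams on consecutive days. Sending it home between these paths does not shorten its itinerary, and gives the stated value. ∎

### 3.2 The Analysis

Write $c_v=c_v(\mathcal P)$.

**Theorem 8.** *Let $k\ge3$ and $\lambda\ge\lambda_0$, and let $\mathcal P$ be a $b$-partition with $b\in\{k-1,k\}$. In CONS$(\mathcal P)$, every team $v$ has*
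$$\mathrm{cost}_v\le(1+O(\lambda^{-1/3}))\,c_v+E_v .$$
*Here $E_v=0$ if $b=k-1$ or $v$ lies in a tail. Otherwise $E_v=O(1/\lambda)\sum_{u\in G}c_u$, where $G$ is the group of $v$.*

*Proof.* As in (1), $c_v\ge2s(v)/k$. Hence
$$d(o,v)\le(s(o)+s(v))/n\le c_v/\lambda.\tag{3}$$
Each path contributes at least twice its height to $c_o$, so the $i$-th highest path has height at most $c_o/(2i)$. Every edge $f$ of that path therefore satisfies
$$\delta_v(f)\le(2/\lambda+1/i)\,c_v.\tag{4}$$

Say that $v$ *sees* the coloring $\psi$ on its own group and $\chi$ elsewhere. Suppose that $u,u'\neq v$ are consecutive teams in one interval seen by $v$. Then $\sigma(v,u)=\sigma(v,u')$, so $v$ visits both in the same lap. The visits are on consecutive days unless $u$ or $u'$ is at the mirror position of $v$ in that lap. Thus a broken edge is of one of two kinds:

- (a) its ends are not consecutive teams in one interval seen by $v$;
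- (b) one end is at the mirror position of $v$ in the lap in which $v$ visits both ends.

There are at most eight edges of kind (b). We consider the paths in three classes.

*Reserve paths.* The reserve is cut into $O(\lambda^{2/3}+r)$ pieces to fill the blocks and groups. The tails and the group of $v$ have $O(q)$ intervals. So $O(\lambda^{2/3})$ reserve edges are broken. By (4) with $i>4rq=\Theta(\lambda)$, each costs $O(c_v/\lambda)$. The total is $O(\lambda^{-1/3})c_v$.

*Kept paths that are not protected.* Edges of kind (a) occur only in the group of $v$, so $O(q)$ edges are broken. By (4) with $i>r$, they cost $O(q/r)c_v=O(\lambda^{-1/3})c_v$.

*Protected paths.* There is no edge of kind (b): by $(*)$, a protected team at the mirror position of $v$ is the visitor in that season. If $b=k-1$, a protected block is an interval of both $\chi$ and $\psi$, so there is no edge of kind (a) either. If $b=k$, edges of kind (a) occur only in the group of $v$, and there are $O(1)$ of them. By (3), such an edge $uu'$ costs at most $2(c_v+c_u)/\lambda$. This gives $E_v$.

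Lemma 7 completes the proof. ∎

### 3.3 The Approximation Ratio

We first give a bound that needs no assumption on $\lambda$.

**Lemma 9.** *For all $k\ge2$ and even $n\ge4$, one can compute in polynomial time a feasible schedule with $\mathrm{cost}_v\le\min\{k,12\}\cdot\mathrm{OPT}_v$ for every $v$.*

*Proof.* Any feasible schedule, such as that of [9], has $\mathrm{cost}_v\le2s(v)\le k\,\mathrm{OPT}_v$. So let $k>12$. Then $w\ge4$, $k/w\le7/2$ and $m\ge w+2$.

Let the rings be the two halves of $T$, and take any $\mu$. Play $I_0\cdots I_{m-1}C_1\cdots C_{m-1}$, and then repeat these days with reversed venues. The no-repeat rule clearly holds.

Cut each ring into paths of $w$ teams, the last of which may be shorter. Call this partition $\mathcal P$. Give each ring a coloring $\psi$ with an odd number of intervals and a coloring $\chi$ with an even number. One of the two uses the paths of $\mathcal P$ as intervals, and the other splits one path in two. Apply Rule 1 inside each ring, and put $\sigma(v,u)=\chi(v)\chi(u)$ for $v\in A$ and $u\in B$.

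The number of intervals of $\psi$ is odd, so the proof of Lemma 3 also applies across the ends of the ring. There are at least three intervals, so an inner lap is not constant, and its runs have length at most $2w$. A cross lap has runs of length at most $w$, and it is not constant because $m-1>w$. Inner and cross laps alternate, so all runs have length at most $3w\le k$.

For a path $P$ and any $u\in P$, the trip of $v$ along $P$ costs at most $2d(P)+2d(v,u)$. Average this over $u$ for the paths with $w$ teams, and use (1) for the at most two shorter paths. We get
$$c_v(\mathcal P)\le2d(T)+(k/w)R_v+2\,\mathrm{OPT}_v.$$
At most four edges are broken for $v$: one by the extra split, one at the start of the inner lap, and two at its partner. By (1) and Lemmas 5 and 7,
$$\mathrm{cost}_v\le2(2\,\mathrm{OPT}_v-R_v)+\tfrac72R_v+6\,\mathrm{OPT}_v\le12\,\mathrm{OPT}_v.\qquad∎$$

**Proof of Theorem 1.** If $k=2$ or $\lambda<\lambda_0$, use Lemma 9. Otherwise run the algorithm of Section 2.1. Its schedule is feasible by Theorem 4. By Lemma 6 and Theorem 8, it has $\mathrm{cost}_v\le(1+O(\lambda^{-1/4}))H_v$. Since $b=k-1$, we have $2s(v)/b=(1+1/b)R_v$. Therefore
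$$H_v\le\Big(1-\frac1b\Big)(2\,\mathrm{OPT}_v-R_v)+\Big(1+\frac1b\Big)R_v=2\,\mathrm{OPT}_v-\frac2b(\mathrm{OPT}_v-R_v)\le2\,\mathrm{OPT}_v,$$
where the first inequality follows from Lemma 5 and the last from (1). For $\lambda_0$ large enough, the resulting ratio is also at most 12. ∎

For Theorem 2 we replace Steps 1 and 2 by the Euclidean routing scheme of Haimovich and Rinnooy Kan [13]. We check that its solution for one central depot is good for all teams.

**Proof of Theorem 2.** Here constants may depend on $D$. Let $z$ minimize $s(z)$, and put $S=s(z)$. By (1), every $v$ satisfies
$$S/k\le\mathrm{OPT}_v/2\qquad\text{and}\qquad d(z,v)\le\mathrm{OPT}_v/\lambda.$$

Sort the distances from $z$ as $\rho_1\ge\rho_2\ge\cdots$, so that $\rho_i\le S/i$. Any $h$ points in a ball of radius $\rho$ have an efficiently computable tour of length $O(\rho h^{1-1/D})$ [15]. Apply this to the teams of ranks in $(2^j,2^{j+1}]$ together with $z$, and sum over $j$. For every power of two $N$, we obtain a tour of length $O(SN^{-1/D})$ on the teams of rank above $N$.

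Also, $\sum_j2^{j-1}\rho_{2^j}\le S$. So among any $\lceil2k/\varepsilon\rceil$ consecutive powers of two, some $N$ has $N\rho_N\le\varepsilon S/k$. We can therefore choose $N$, bounded in terms of $k$, $D$ and $\varepsilon$, such that both $N\rho_N$ and the length of this tour are at most $\varepsilon S/k$.

Let $F$ consist of the $N$ farthest teams, and let $\mathrm{OPT}_v(F)$ be the least cost of visiting $F$ from $v$ in trips of at most $k$ teams. Find optimal trips for $F$ from $z$ by enumeration. Cut the tour on $V\setminus F$ into paths of $k$ teams and at most one shorter path. Together these paths form a $k$-partition $\mathcal P$ when $n$ is large.

Moving the depot between $z$ and $v$ changes the cost of at most $N$ trips by at most $2Nd(z,v)$. Bounding the other trips as in Lemma 9, we get
$$c_v\le\mathrm{OPT}_v(F)+4Nd(z,v)+\frac{2\varepsilon S}k+\frac2k\sum_{u\notin F}d(v,u)+2(d(z,v)+\rho_N).$$
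In an optimal itinerary of $v$, the trips that meet $F$ cost at least $\mathrm{OPT}_v(F)$ and contain at most $kN$ other teams. Applying the argument for (1) to the remaining trips gives
$$\mathrm{OPT}_v\ge\mathrm{OPT}_v(F)+\frac2k\sum_{u\notin F}d(v,u)-2N(d(z,v)+\rho_N).$$
Hence $c_v\le(1+O(\varepsilon+N/\lambda))\mathrm{OPT}_v$ for every $v$.

Now apply Theorem 8 with $b=k$. Shifting every regular group cyclically shows that the vector $(E_v)_v$ is at most $O(1/\lambda)$ times a sum of $L$ permutations of $(c_v)_v$. In any monotone symmetric norm, it therefore has norm
$$O(L/\lambda)\,\|(c_v)_v\|=O(k\lambda^{-2/3})\,\|(c_v)_v\|.$$
The theorem follows for large $n$ after rescaling $\varepsilon$. ∎

## 4 Conclusion

For metric TTP-$k$ with $k=o(n)$, all teams can simultaneously come within $1+o(1)$ of the best approximation guarantee known for routing a single team. A constant guarantee for every team holds for all $k$ and $n$. We have not optimized the constant 12, and it would be interesting to know whether the ratio 5 of [9] can be attained team by team.

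Theorem 2 covers symmetric norms only. Our construction protects remote paths of $k-1$ teams from being split, but not remote paths of $k$ teams. We leave open whether every individual team can come within $1+\varepsilon$ of its optimum in the plane.

## Appendix: The Proof of Lemma 5

Let $U$ consist of the teams other than $v$ together with $n$ copies of $v$, and write $f(u)=d(v,u)$. A *structure* is a spanning forest $F$ on $U$ with one *entry* and one *exit* in each component, together with a perfect matching of the exits. Its value is
$$2d(F)+2\sum_{u\text{ entry}}f(u)+\sum_{aa'\text{ matched}}\big(d(a,a')-f(a)-f(a')\big).$$

*A structure gives a Hamiltonian cycle of length at most its value.* For matched exits $a,a'$, take their two components, the edge $aa'$, and the edges from $v$ to the two entries. This graph has one cycle, of length at least $f(a)+d(a,a')+f(a')$. Traverse the cycle once and the other edges twice. Then concatenate these closed walks and shortcut.

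*Some structure has value at most $2\,\mathrm{OPT}_v-R_v$.* Take an optimal itinerary, and append the copies of $v$ to its trips, at least one to each. Split each trip $Q$ between its farthest team $a$ and the successor $a'$ of $a$. Use the two neighbors of $v$ as entries, and $a,a'$ as matched exits. The contribution of $Q$ is
$$2d(Q)-d(a,a')-f(a)-f(a')\le2d(Q)-2f(a)\le2d(Q)-\frac2k\sum_{u\in Q}f(u).$$

*A structure of least value can be found in polynomial time.* Take the direct sum of two copies of the graphic matroid on $U\cup\{v\}$, with parallel elements as needed. Allow three kinds of pairs, weighted as in the value above: an edge inside $U$ in both copies, two edges at $v$ in the first copy, and two edges at $v$ in the second copy. The last two kinds mark entries and matched exits, respectively. The bases that are unions of pairs correspond to the structures. So this is a weighted linear matroid parity problem, which is solved in [16]. ∎
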